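# Sparse Regularization: Linear Convergence Of Jumping Thresholding For Every Matrix, With The Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence of the iterative jumping thresholding (IJT) algorithm for non-convex sparse least squares is known only under a condition on the matrix or on the unknown limit. We show that these conditions can be dropped once a simple test is attached to the algorithm. The test moves along the last step until one coordinate is doubled or removed. It needs no additional matrix-vector product, and it alters only a bounded number of iterations. For a class of penalties containing $z^q$ and $\log(1+z^q)$, $0<q<1$, the resulting method converges linearly for every matrix, observation and initial point. All but $O(\log(1/\epsilon))$ of its thresholding steps are shorter than $\epsilon$, with explicit constants that involve neither the conditioning of the matrix nor the dimensions. An occasional eigenvector test makes the limit a strict local minimizer and gives a rigorous stopping rule. For $l_q$ regularization we determine the worst-case convergence factor. It is $1-\Theta\big(1/\sum_i|x_i^*/\eta|^{6/(3+q)}\big)$, where $x^*$ is the limit and $\eta$ is the height of the jump. The same law holds for the unmodified algorithm at global minimizers.

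## I. Introduction

Many sparse recovery methods solve a problem of the form

$$\min_{x\in\mathbf R^N}\Big\{T(x)=\tfrac12\|Ax-y\|^2+\lambda\sum_{i=1}^N\phi(|x_i|)\Big\},\tag{1}$$

where $A\in\mathbf R^{M\times N}$, $y\in\mathbf R^M$, $\lambda>0$ and $\phi$ is concave. The main example is $l_q$ regularization, $\phi(z)=z^q$ with $0<q<1$. Its global minimization is strongly NP-hard [9], and a common solver is iterative thresholding [2], [14]. For these penalties the thresholding function jumps from zero to a positive height $\eta$.

Zeng, Lin and Xu [1] called this method the IJT algorithm, and asked when, where and how fast it converges. For $l_q$ regularization they proved asymptotically linear convergence to a local minimizer, for suitable step sizes, under the concentration condition

$$\lambda_{\min}(A_I^TA_I)/\|A\|^2>q/2,\tag{2}$$

where $I$ is the support of the limit. This condition is restrictive. The $250\times500$ Gaussian matrices in the experiments of [1] have nearly unit columns and $\|A\|^2\approx5.8$, so (2) already fails for $q=1/2$.

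Hu et al. [4], [5] replaced (2) by the hypothesis that the limit is a local minimizer. That hypothesis can fail, and so can linear convergence (Remark 1). Even when it holds, the rate and the time at which it sets in are left unspecified. Three questions remain.

1. Can a method as cheap as IJT converge linearly on *every* instance, with a non-asymptotic guarantee?
2. Can its limit be guaranteed, and certified, to be a local minimizer?
3. If nothing is assumed about $A$, what determines the rate?

### A. Main Contribution

We answer these questions with a variant that we call *guarded IJT*.

(a) For all data and initial points, each iteration either lowers $T$ by a fixed amount, or directly follows such an iteration or the initialization, or contracts the step length by a factor independent of $A$. This gives linear convergence and a global $O(\log(1/\epsilon))$ bound (Theorem 1). No concentration, genericity or Kurdyka–Łojasiewicz (KL) hypothesis is used.

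(b) With an occasional eigenvector test, the limit is a strict local minimizer. There is also an a posteriori error bound in which every quantity is computable (Theorem 2).

(c) The unmodified IJT algorithm has the same asymptotic rate bound whenever its limit is a global minimizer (Theorem 3).

(d) For $l_q$ regularization, the convergence factor is at most $\Gamma/(1+\Gamma)$, where

$$\Gamma=\frac{64}{q}\sum_i|x_i^*/\eta|^{6/(3+q)}$$

(Theorem 4). In the worst case this is sharp up to a constant depending only on $q$ (Theorem 5).

Thus the worst-case rate is set by the size of the solution relative to the jump, and the conditioning of $A$ plays no role.

### B. Notations and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf I$ for the identity matrix, and $\|x\|_p^p=\sum_i|x_i|^p$. If $I=Supp(x)$, then $\nabla_IT(x)$ and

$$H(x)=A_I^TA_I+\lambda\,diag(\phi''(|x_i|))_{i\in I}$$

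are the gradient and the Hessian of $T$ in the variables $x_I$.

Section II introduces the algorithm, and Section III analyzes it. Section IV gives the sharp rate for $l_q$ regularization. Section V discusses related work, and Section VI concludes. The longer proofs are in the Appendix.

## II. Guarded Iterative Jumping Thresholding Algorithm

### A. Problem Settings

The first assumption describes the class of penalties studied in [1].

**Assumption 1.** The function $\phi:[0,\infty)\to[0,\infty)$ is continuous, non-decreasing and unbounded, and $\phi(0)=0$. On each bounded interval it dominates a positive multiple of $z^2$. It is $C^2$ on $(0,\infty)$, and $\phi'$ is strictly convex, with $\phi'(0+)=\infty$ and $\phi'(z)/z\to0$ as $z\to\infty$.

**Assumption 2.** The function $\phi$ is $C^4$ on $(0,\infty)$. The function $\vartheta=-\phi''''$ is positive and non-increasing, and $\liminf_{z\to\infty}z^4\vartheta(z)>0$.

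Both examples of [1] satisfy Assumption 2. For $z^q$ we have $\vartheta(z)=q(1-q)(2-q)(3-q)z^{q-4}$. The penalty $\log(1+z^q)$ is a composition of Bernstein functions, so its $\vartheta$ is completely monotone [17], and $z^4\vartheta(z)\to6q$.

Assumptions 1 and 2 are in force throughout. We fix a step size $\mu>0$ with $\delta:=1-\mu\|A\|^2>0$ and put

$$W=\mathbf I-\mu A^TA,\qquad \langle u,v\rangle_W=u^TWv,\qquad\|u\|_W^2=\langle u,u\rangle_W .$$

Then $\delta\|u\|^2\le\|u\|_W^2\le\|u\|^2$.

### B. Guarded IJT Algorithm

**Lemma 1** ([2]; see [1, Lemma 2]). *Let $\rho(z)=z+\lambda\mu\phi'(z)$. There is an $\eta>0$, depending only on $\phi$ and $\lambda\mu$, such that $\rho$ is increasing on $[\eta,\infty)$ and the following holds. The minimizers of $v\mapsto(u-v)^2/(2\mu)+\lambda\phi(|v|)$ are $0$ when $|u|\le\rho(\eta)$, and $sign(u)\rho^{-1}(|u|)$ when $|u|\ge\rho(\eta)$. The inverse is taken on $[\eta,\infty)$.*

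The IJT step $G(x)$ applies this rule to each coordinate of $x-\mu A^T(Ax-y)$. Equivalently,

$$G(x)=\arg\min_u S_x(u),\qquad S_x(u)=T(u)+\frac{1}{2\mu}\|u-x\|_W^2 .$$

Its values lie in

$$\mathcal X_\eta=\{x:\ x_i=0\text{ or }|x_i|\ge\eta\text{ for every }i\}.$$

IJT is the iteration $x^{n+1}\in G(x^n)$. We call $x$ a *stationary point* if $x\in G(x)$.

**Remark 1.** IJT need not converge linearly. Take $M=N=1$, $\phi(z)=z^q$, $x^*>\eta$ and $A^2=-\lambda\phi''(x^*)$, and choose $y$ so that $T'(x^*)=0$. From $x^0>x^*$ the iteration reads $\rho(x^{n+1})-\rho(x^*)=\rho'(x^*)(x^n-x^*)$. Since $\rho''>0$, the error $x^n-x^*$ is of exact order $1/n$. The limit is an inflection point of $T$.

For vectors $m,d$ with $Supp(d)\subset Supp(m)$, define the *double-or-nothing points*

$$\mathcal D(m,d)=\{m\pm(m_i/d_i)\,d:\ d_i\ne0\}.$$

At the two points associated with $i$, the $i$-th coordinate equals $2m_i$ and $0$. Define also

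$$\nu=\lambda\inf_{z\ge\eta}z^4\vartheta(z)>0,\qquad \Delta=\min\Big\{\frac{\nu}{384},\ \frac{\delta\eta^2}{2\mu}\Big\}.\tag{3}$$

**Guarded IJT.** Start from any $x^0$. At iteration $n$, do the following.

1. Choose $z^n\in G(x^n)$. Put $d^n=z^n-x^n$ and $m^n=(x^n+z^n)/2$.
2. If $sign(z^n)=sign(x^n)$, the points of $\mathcal D(m^n,d^n)$ are candidates.
3. (Optional.) If $z^n\neq0$, let $v^n$ be an eigenvector for the smallest eigenvalue of $H(z^n)$, padded with zeros. The points of $\mathcal D(z^n,v^n)$ are also candidates.
4. If some candidate $w$ satisfies $T(w)\le T(z^n)-\Delta$, accept one such $w$ as $x^{n+1}$. Otherwise put $x^{n+1}=z^n$.

Step 2 needs no new product with $A$, because $Aw$ is a linear combination of $Ax^n$ and $Az^n$. If $z^n$ has $k$ nonzero entries, the test costs $O(M+N+k^2)$ scalar operations.

### C. Some Basic Properties

**Property 1.** *Let $z\in G(x)$, $d=z-x$ and $I=Supp(z)$. Then:*

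*(a) $T(z)\le T(x)-\|d\|_W^2/(2\mu)$.*

*(b) $\mu\nabla_IT(z)=-(Wd)_I$.*

*(c) If $x\in\mathcal X_\eta$ and $\|d\|<\eta$, then $sign(z)=sign(x)$, and $m=(x+z)/2$ satisfies $m\in\mathcal X_\eta$ and $T(m)\le T(x)$.*

*Proof.* Part (a) is the inequality $S_x(z)\le S_x(x)$, and (b) is the first-order condition for $S_x$. In (c), a change of sign or support would force $|d_i|\ge\eta$ for some $i$. Since $\rho$ increases on $[\eta,\infty)$, the separable function $S_x$ is convex on the segment $[x,z]$. Hence $T(m)\le S_x(m)\le S_x(x)=T(x)$. ∎

**Property 2** (cf. [1, Theorem 2]). *If $I=Supp(x)$, $\nabla_IT(x)=0$ and $H(x)\succ0$, then $x$ is a strict local minimizer of $T$ on $\mathbf R^N$. So is $x=0$.*

Indeed, $x$ is a strict local minimizer among vectors supported in $I$. Small entries $h_i$ outside $I$ add at least $\sum_{i\notin I}(\lambda\phi(|h_i|)-C|h_i|)$ to the objective, and $\phi(t)/t\to\infty$ as $t\downarrow0$.

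## III. Convergence Analysis

### A. Curvature From A Failed Test

The basic observation is that an unsuccessful test proves that $T$ is strongly curved along the tested direction.

Let $m\in\mathcal X_\eta$ and $d\ne0$, with $Supp(d)\subset Supp(m)$. Put

$$\chi(t)=T(m+td),\qquad t_i=|m_i/d_i|\ \ (d_i\neq0),\qquad t_*=\min_it_i.$$

By a *curvature* of the pair $(m,d)$ we mean either

$$\kappa=\chi''(0),\qquad\text{or, provided }t_*\ge1,\qquad\kappa=\chi'(\tfrac12)-\chi'(-\tfrac12).\tag{4}$$

**Definition 1.** A continuous function $b:[\eta,\infty)\to(0,\infty)$ is a *gauge* if the following holds for all dimensions, all data and all such pairs $(m,d)$. Whenever

$$T(w)\ge T(m)-2\Delta\quad\text{for all }w\in\mathcal D(m,d),\tag{5}$$

each curvature $\kappa$ of $(m,d)$ satisfies $d_i^2\le\mu\kappa\,b(|m_i|)$ for all $i\in Supp(m)$.

**Lemma 2.** *The function $b(z)=96\big/\big(\mu\sqrt{\lambda\nu\vartheta(z)}\big)$ is a gauge.*

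The proof is in Appendix A. For the rest of this section, fix any gauge and put

$$\Gamma(x)=\sum_{i\in Supp(x)}b(|x_i|).$$

Summing over $i$ shows that (5) implies

$$\mu\kappa\ge\|d\|^2/\Gamma(m).\tag{6}$$

Finally, let

$$J=\Big\lfloor\frac{T(x^0)}{\Delta}\Big\rfloor,\qquad\Gamma_0=\sup\Big\{\Gamma(x):x\in\mathcal X_\eta,\ \lambda\sum_i\phi(|x_i|)\le T(x^0)\Big\},$$

where the supremum runs over all dimensions. These vectors have bounded entries, and at most $T(x^0)/(\lambda\phi(\eta))$ of their entries are nonzero. Hence $\Gamma_0$ is finite.

### B. Linear Convergence To A Stationary Point

Call iteration $n$ *major* if $T(x^{n+1})\le T(x^n)-\Delta$, and *minor* otherwise.

**Theorem 1.** *For every $A$, $y$ and $x^0$, guarded IJT has the following properties, whether or not Step 3 is used.*

*(a) At most $J$ iterations are major. Every minor iteration is an ordinary IJT step.*

*(b) If iterations $n-1$ and $n$ are minor, then $sign(x^{n+1})=sign(x^n)$, $\Gamma(m^n)\le\Gamma_0$, and*

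$$\|d^n\|_W\le\frac{\Gamma(m^n)}{1+\Gamma(m^n)}\,\|d^{n-1}\|_W .$$

*(c) For $0<\epsilon<\eta$, the number of iterations with $\|d^n\|>\epsilon$ is at most*

$$J+(J+1)\big\lceil(1+\Gamma_0)\log(\eta/\epsilon)\big\rceil.\tag{7}$$

*(d) The sequence converges to a stationary point $x^*$. After the last major iteration, $\|x^{n+1}-x^*\|_W\le\Gamma_0\|d^n\|_W$. Moreover,*

$$\limsup_{n\to\infty}\|x^n-x^*\|^{1/n}\le\frac{\Gamma(x^*)}{1+\Gamma(x^*)}.$$

*Proof.* (a) The values $T(x^n)$ are non-negative and non-increasing, and accepting a candidate makes an iteration major.

(b) By Property 1(a) and (3), every minor iteration satisfies

$$\delta\|d^n\|^2\le\|d^n\|_W^2<2\mu\Delta\le\delta\eta^2.\tag{8}$$

Since iteration $n-1$ is minor, $x^n=z^{n-1}\in\mathcal X_\eta$. By Property 1(c), $x^n$ and $z^n$ have the same signs, and thus a common support $I$. Also $T(m^n)\le T(x^n)\le T(x^0)$, so $\Gamma(m^n)\le\Gamma_0$.

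We may assume $d^n\neq0$. No candidate was accepted, so every $w\in\mathcal D(m^n,d^n)$ satisfies

$$T(w)>T(z^n)-\Delta>T(x^n)-2\Delta\ge T(m^n)-2\Delta.$$

Furthermore $t_*>1$, because $|d^n_i|<\eta\le|m_i^n|$ on $I$. Therefore (6) applies to the second curvature in (4). Using Property 1(b) at both iterations, we obtain

$$\frac{\|d^n\|_W^2}{\Gamma(m^n)}\le\mu\big\langle\nabla_IT(z^n)-\nabla_IT(x^n),\,d_I^n\big\rangle=\langle d^{n-1},d^n\rangle_W-\|d^n\|_W^2 .$$

The Cauchy–Schwarz inequality gives (b).

(c) The minor iterations form at most $J+1$ runs of consecutive indices. Number the iterations within a run by $j=0,1,\dots$. By (8) and (b), the $j$-th one satisfies

$$\|d^n\|\le\eta\Big(\frac{\Gamma_0}{1+\Gamma_0}\Big)^j\le\eta\,e^{-j/(1+\Gamma_0)}.$$

This gives (7).

(d) The last run is infinite. Summing the geometric series in (b) gives convergence and the error bound. The supports are eventually constant, so $\Gamma(m^n)\to\Gamma(x^*)$, which gives the asymptotic factor. Passing to the limit in $S_{x^n}(z^n)\le S_{x^n}(u)$ shows that $x^*\in G(x^*)$. ∎

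### C. Convergence To A Local Minimizer

**Theorem 2.** *(a) Suppose that Step 3 is used infinitely often, for example at $n=1,2,4,8,\dots$. Then $x^*$ is a strict local minimizer of $T$. If $x^*\neq0$, then $H(x^*)\succeq\mathbf I/(\mu\Gamma(x^*))$.*

*(b) Suppose that Step 3 is used at iteration $n$, that $z^n\ne0$, and that no candidate is accepted. Put $\Gamma=\Gamma(z^n)$ and $\beta=\lambda\mu\phi'''(\eta/2)$. If*

$$2\Gamma\|d^n\|<r:=\min\{\eta/2,\ 1/(2\beta\Gamma)\},$$

*then $T$ has a strict local minimizer $\bar x$ with the signs of $z^n$, such that $T(\bar x)\le T(z^n)$ and $\|z^n-\bar x\|\le2\Gamma\|d^n\|$.*

*Proof.* If no candidate is accepted, then (5) holds for $(z^n,v^n)$. By (6), with $\kappa=\chi''(0)$,

$$H(z^n)\succeq\mathbf I/(\mu\Gamma(z^n)).$$

Part (a) follows by passing to the limit and applying Property 2.

For (b), let $I=Supp(z^n)$, and consider the closed ball of radius $r$ about $z^n$ among vectors supported in $I$. The function $\phi'''$ is positive and decreasing. Hence $\mu H$ is $\beta$-Lipschitz on this ball, and $H\succeq\mathbf I/(2\mu\Gamma)$ there.

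Let $\bar x$ minimize $T$ on the ball. Then $\langle\nabla_IT(\bar x),(z^n-\bar x)_I\rangle\ge0$. Strong convexity and Property 1(b) give

$$\frac{\|z^n-\bar x\|^2}{2\mu\Gamma}\le\langle\nabla_IT(z^n),(z^n-\bar x)_I\rangle\le\frac{\|d^n\|}{\mu}\|z^n-\bar x\|.$$

Thus $\|z^n-\bar x\|\le2\Gamma\|d^n\|<r$. So $\bar x$ is interior to the ball, and Property 2 applies. ∎

This yields a stopping rule: use Step 3 whenever $\|d^n\|\le\epsilon$, and stop if no candidate is then accepted. Every earlier iteration is major or has $\|d^n\|>\epsilon$. The count in the proof of Theorem 1(c) bounds the number of these iterations by (7). At most $J+1$ eigenvectors are computed.

### D. The Unmodified Algorithm At A Global Minimizer

**Theorem 3.** *Let $x^*\ne0$ be a global minimizer of (1), with arbitrary $A$ and $y$. Then $x^*\in\mathcal X_\eta$ and $H(x^*)\succeq\mathbf I/(\mu\Gamma(x^*))$. If the unmodified IJT algorithm converges to $x^*$, then*

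$$\|x^{n+1}-x^*\|_W\le\Big(\frac{\Gamma(x^*)}{1+\Gamma(x^*)}+o(1)\Big)\|x^n-x^*\|_W.$$

*Proof.* Since $S_{x^*}(u)\ge T(x^*)=S_{x^*}(x^*)$ for all $u$, we have $x^*\in G(x^*)\subset\mathcal X_\eta$. Condition (5) holds at $m=x^*$ for every direction supported in $I=Supp(x^*)$. So (6) gives the Hessian bound.

For large $n$, the vector $h^n=x^n-x^*$ is supported in $I$. Property 1(b) gives

$$\|h^{n+1}\|_W^2+\mu\langle\nabla_IT(x^{n+1}),h_I^{n+1}\rangle=\langle h^n,h^{n+1}\rangle_W.$$

The second term on the left is at least $(1/\Gamma(x^*)-o(1))\|h^{n+1}\|_W^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Remark 2.** No bound in this section involves $M$ or $N$. The same proofs apply to a bounded operator $A$ from $l^2$ to a Hilbert space, provided $T(x^0)<\infty$, because every $z^n$ has finite support.

## IV. Application to $l_q$ Regularization ($0<q<1$)

For $\phi(z)=z^q$ the jump height is $\eta=(2\lambda\mu(1-q))^{1/(2-q)}$; see [1], [2]. Lemma 2 gives a gauge proportional to $z^{2-q/2}$, but its proof uses only the two nearest candidates. Using all of them leads to the exponent

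$$p=\frac{6}{3+q}.$$

**Theorem 4.** *For $\phi(z)=z^q$, the function $b(z)=\frac{64}{q}(z/\eta)^p$ is a gauge. Thus Theorems 1–3 hold with*

$$\Gamma(x)=\frac{64}{q}\,\|x/\eta\|_p^p .$$

The proof is in Appendix B.

**Corollary 1.** *Let $\mu\|A\|^2\le0.99$ and $R=T(x^0)/(\lambda\eta^q)$. Then*

$$J\le\frac{192R}{q(1-q)},\qquad\Gamma_0\le\frac{64}{q}R^{\frac{6}{q(3+q)}}.$$

*In particular, let $R\ge1$ and $\epsilon\le\eta/2$. Then guarded IJT has at most $C_qR^{1+6/(q(3+q))}\log(\eta/\epsilon)$ iterations with $\|d^n\|>\epsilon$, where $C_q$ depends only on $q$.*

To see this, note that (3) becomes

$$\Delta=(1-q)\lambda\eta^q\min\{q(2-q)(3-q)/384,\ \delta\}.$$

The first entry of the minimum lies between $q/192$ and $0.01$. The bound on $\Gamma_0$ follows from $\|x\|_p\le\|x\|_q$.

The next theorem shows that the exponent cannot be improved, even when the limit is the unique global minimizer.

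**Theorem 5.** *Fix $q\in(0,1)$ and $\lambda,\mu>0$. There is a sequence of instances with $\mu\|A\|^2=1/2$ that has the following properties. All constants depend only on $q$.*

*(a) Each instance has a unique global minimizer $x^*$. The numbers $R^*=T(x^*)/(\lambda\eta^q)$ tend to infinity, and $\|x^*/\eta\|_p^p\asymp(R^*)^{6/(q(3+q))}$.*

*(b) There is an open set of initial points, with $x^*$ in its closure, from which IJT and guarded IJT coincide, converge to $x^*$, and satisfy*

$$\lim_{n\to\infty}\|x^n-x^*\|^{1/n}\ge1-\frac{C_q}{\|x^*/\eta\|_p^p}.$$

The proof is in Appendix C. For the two cases with closed-form thresholding functions, $q=1/2$ and $q=2/3$, the sharp exponents are $p=12/7$ and $p=18/11$.

## V. Related Work

Convergence of the whole IJT sequence for $l_q$ regularization follows from the KL theory of Attouch, Bolte and Svaiter [3]. Linear rates were obtained in [1] under (2), and in [4], [5] when the limit is a local minimizer. Li, Meng and Yang [11] computed the KL exponent and modulus at nondegenerate stationary points. The Newton hybrid of Wu, Pan and Yang [10] is linearly convergent under hypotheses that include KL exponent $1/2$. Brito, Lara and Yuan [12] proved geometric convergence to a ball about a global minimizer. None of these results gives linear convergence on every instance.

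The closest complexity result is due to Ge, He and He [6]. Their method chooses each step from the local convexity, concavity or sparsity at the current point. From certain initial points it reaches an $\epsilon$-KKT point in $O(\log(1/\epsilon))$ iterations, whereas the bounds of [7] are polynomial in $1/\epsilon$. So logarithmic dependence on the accuracy is not new in itself. Theorem 1 obtains it for a first-order thresholding iteration from any initial point, with a limit that is a fixed point of $G$. Theorems 4 and 5 identify the worst-case rate.

Several ingredients have precedents.

- Hu, Li, Meng and Yang [5, Theorem 3.2] used the sign of $\phi''''$ to prove that local minimizers of the $l_q$ problem have positive definite Hessians. Lemma 2 is a quantitative, finite-difference form of their argument.
- The Hessian bound in Theorem 3 complements the lower bounds of Chen, Xu and Ye [8] on the nonzero entries of minimizers.
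- Carmon, Duchi, Hinder and Sidford [13] turn a failure of fast convergence into a descent direction. In our setting the decrease so obtained does not shrink with the accuracy.
- Searching along a proximal step goes back to Fukushima and Mine [15].
- The vanishing integral in Appendix B reflects the classical fact that $|x|^q$ is, up to a constant, a one-dimensional Riesz kernel [16]. We prove it directly.

## VI. Conclusion

A test that needs no extra matrix-vector product makes jumping thresholding linearly convergent for every matrix. With an occasional eigenvector computation, the limit is a strict local minimizer. For $l_q$ regularization the worst-case rate is governed by $\sum_i|x_i^*/\eta|^{6/(3+q)}$.

The proofs rely on the loss being quadratic. Theorem 5 concerns the convergence factor of the IJT step; it does not show that the factor $J$ in (7) is necessary, and it does not exclude faster methods with momentum. The numerical constants are conservative, and we report no experiments.

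## Appendix

In Parts A and B we use the notation of Section III-A and assume (5). Sums over $j$ run over the indices with $d_j\ne0$. Put

$$E(t)=\chi(t)+\chi(-t)-2\chi(0).$$

Then

$$E(t_j)\ge-4\Delta\ge-\nu/96\quad\text{for every }j,\tag{9}$$

and the second curvature in (4) equals $E'(1/2)$.

### A. Proof of Lemma 2

Let $S=\lambda\sum_j\vartheta(|m_j|)d_j^4$. For $0\le t<t_*$, Assumption 2 gives

$$E''''(t)=-\lambda\sum_jd_j^4\big[\vartheta(|m_j|+t|d_j|)+\vartheta(|m_j|-t|d_j|)\big]\le-S.$$

Put $\tilde E(t)=E(t)+St^4/24$. This function is even and continuous, and $\tilde E''''\le0$ on $[0,t_*)$. Hence $\tilde E'$ is concave on $[0,t_*)$, and $\tilde E'(0)=0$.

Concavity first gives $\tilde E'(t)\le2\chi''(0)t$, so $\tilde E(t_*)\le\chi''(0)t_*^2$. If $t_*\ge1$, Jensen's inequality and the monotonicity of $\tilde E'(t)/t$ also give

$$\tilde E(t_*)\le t_*\tilde E'(t_*/2)\le t_*^2\tilde E'(1/2)=t_*^2\big(E'(1/2)+S/48\big).$$

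Therefore either curvature satisfies

$$E(t_*)\le\kappa t_*^2-St_*^4/48.$$

An index attaining $t_*$ shows that $St_*^4\ge\nu$. With (9) we get $\kappa t_*^2\ge St_*^4/96$. Consequently, for each $i\in Supp(m)$,

$$96\kappa\ge St_*^2\ge\sqrt{\nu S}\ge\sqrt{\lambda\nu\vartheta(|m_i|)}\;d_i^2.\qquad∎$$

### B. Proof of Theorem 4

**(i) An auxiliary function.** For $k\ge1$ let $c_k=-2\binom{q}{2k}>0$. In particular, $c_1=q(1-q)$ and $c_2=q(1-q)(2-q)(3-q)/12$. For $u\ge0$ define

$$g(u)=|1+u|^q+|1-u|^q-2+c_1u^2.$$

The binomial series gives

$$g(u)=\begin{cases}-\sum_{k\ge2}c_ku^{2k},&0\le u\le1,\\[2pt] c_1u^2+2u^q-2-\sum_{k\ge1}c_ku^{q-2k},&u\ge1.\end{cases}\tag{10}$$

By its definition, $g$ increases to infinity on $[1,\infty)$. So there is a $u_0>1$ such that $g<0$ on $(0,u_0)$ and $g>0$ on $(u_0,\infty)$. Define

$$\Psi(u)=\int_u^\infty g(v)v^{-4-q}\,dv .$$

By (10), this integral converges for every $u\ge0$.

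We claim that $\Psi(0)=0$. For $a>1$, the substitution $v=1/s$ gives

$$\Psi(1/a)=\int_{-a}^as^2|s+1|^q\,ds-\frac{2a^{3+q}}{3+q}+\frac{c_1a^{1+q}}{1+q}.$$

Write $s^2=(s+1)^2-2(s+1)+1$. The last integral is then a linear combination of the powers $(a\pm1)^{q+l}$, $l=1,2,3$. Hence $\Psi(1/a)$ has a convergent expansion in the powers $a^{q+l}$ with integers $l\le3$. No exponent is zero, so its finite limit as $a\to\infty$ must be zero. This proves the claim.

The claim and the sign pattern of $g$ imply that $\Psi(u)>0$ for all $u>0$. For $0<u\le1$, termwise integration gives

$$u^{3+q}\Psi(u)=\sum_{k\ge2}\frac{c_ku^{2k}}{2k-3-q},$$

and so

$$\frac{c_2u^4}{1-q}\le u^{3+q}\Psi(u)\le\frac{|g(u)|}{1-q}.\tag{11}$$

**(ii) From the candidates to an interval.** Put $\omega_j=\lambda|m_j|^q$ and $\omega=\lambda\eta^q\le\omega_j$. For every $t\ge0$,

$$E(t)=\chi''(0)t^2+\sum_j\omega_jg(t/t_j).$$

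Regard $t^{-2}g(t/t_j)$ as a function of $\tau=t^{q-2}$, and use (10). For $t\le t_j$ it is a sum of negative powers of $\tau$ with negative coefficients. For $t\ge t_j$ it is an affine function plus powers of $\tau$ with exponents above one and negative coefficients. In both ranges it is concave in $\tau$.

Thus, between consecutive values $t_j$, the function $E(t)/t^2$ attains its minimum at an endpoint. Let $\bar\kappa=\chi''(0)+4\Delta/t_*^2$. Then (9) yields

$$\bar\kappa t^2+\sum_j\omega_jg(t/t_j)\ge0\qquad\text{for }t_*\le t\le\max_jt_j.\tag{12}$$

At $t=t_*$ all the values of $g$ are negative, and one of them is $g(1)\le-c_2$. Therefore

$$c_2\omega\le\sum_j\omega_j|g(t_*/t_j)|\le\bar\kappa t_*^2 .\tag{13}$$

**(iii) Comparison of $\bar\kappa$ with $\kappa$.** Here $\nu=12c_2\omega$. By (3) and (13), $4\Delta\le c_2\omega/8\le\bar\kappa t_*^2/8$. Hence $\chi''(0)\ge\frac78\bar\kappa$.

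Now let $t_*\ge1$. Since $2k\,2^{1-2k}\le1/2$ for $k\ge2$, (10) gives

$$t_j^{-1}\big|g'(1/(2t_j))\big|\le\tfrac12\sum_{k\ge2}c_kt_j^{-2k}\le\tfrac12t_*^{-2}|g(t_*/t_j)|.$$

By (13), $E'(1/2)\ge\chi''(0)-\bar\kappa/2$. So either curvature satisfies

$$\bar\kappa\le\tfrac83\kappa.\tag{14}$$

**(iv) Averaging along the line.** Fix $i$ with $d_i\ne0$. Multiply (12) by $t^{-4-q}$ and integrate over $[t_*,t_i]$. Using (11) and (13), we get

$$\sum_j\omega_jt_j^{-3-q}\Psi(t_i/t_j)\le\frac{\bar\kappa t_*^{-1-q}}{1+q}+\sum_j\omega_jt_j^{-3-q}\Psi(t_*/t_j)\le\frac{2\bar\kappa t_*^{-1-q}}{1-q}.$$

All terms on the left are positive. Keep only $j=i$, and use $\Psi(1)\ge c_2/(1-q)$. This gives

$$c_2\omega_it_i^{-3-q}\le2\bar\kappa t_*^{-1-q}.$$

By (13), $t_*^{-2}\le\bar\kappa/(c_2\omega)$. Hence

$$t_i^{-3-q}\le\frac{2\omega}{\omega_i}\Big(\frac{\bar\kappa}{c_2\omega}\Big)^{(3+q)/2}.$$

Raise this to the power $2/(3+q)$ and multiply by $m_i^2$. Since $2-2q/(3+q)=p$ and $\eta^2/\omega=2\mu(1-q)$, we obtain

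$$d_i^2\le\frac{4(1-q)}{c_2}\,\mu\bar\kappa\,|m_i/\eta|^p\le\frac{24}{q}\,\mu\bar\kappa\,|m_i/\eta|^p .$$

Together with (14), this is the required inequality. For $d_i=0$ it holds because $\kappa>0$. ∎

### C. Proof of Theorem 5

Replacing $T(x)$ by $aT(x/s)$, and $\mu$ by $\mu s^2/a$, multiplies the iterates and $\eta$ by $s$. It preserves $\mu\|A\|^2$ and $R^*$, and it can produce any prescribed pair $(\lambda,\mu)$. It therefore suffices to treat $\lambda=1$ and one value of $\mu$ depending only on $q$. All constants below depend only on $q$.

**(i) The weights.** We use $g$, $\Psi$ and $u_0$ from Appendix B. By (10), (11) and the positivity of $\Psi$, both $|g(u)|$ and $u^{3+q}\Psi(u)$ are comparable to $u^4$ near zero, and the latter is positive on $(0,u_0]$. So we can fix $\theta>0$ with

$$u^{3+q}\Psi(u)+\theta g(u)\ge0\qquad(u>0).\tag{15}$$

For a large integer $K$, set

$$w_k=k^{2+q}\quad(1\le k<K),\qquad w_K=\tfrac12K^{2+q}+\theta K^{3+q}.$$

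We claim that

$$\sum_{k=1}^Kw_k\,g(t/k)\ge-Ct^2\qquad(t>0).\tag{16}$$

Consider

$$f_1(s)=s^{2+q}g(1/s)=s^2\big(|s+1|^q+|s-1|^q\big)-2s^{2+q}+c_1s^q.$$

For $l=1,2$ we have $|f_1^{(l)}(s)|\le C(s^{q-l}+|s-1|^{q-l})$. This follows from the displayed formula for $s\le2$, and from (10) for $s\ge2$. The function $f(s)=s^{2+q}g(t/s)=t^{2+q}f_1(s/t)$ therefore has $f(0)=0$ and

$$|f^{(l)}(s)|\le Ct^2\big(s^{q-l}+|s-t|^{q-l}\big),\qquad l=1,2.$$

Apply the trapezoidal rule with unit spacing to $f$ on $[0,K]$. A bounded number of the intervals lie within distance one of $0$ or $t$. On each of these the error is at most $\int|f'|\le Ct^2$. On every other interval the error is at most $\sup|f''|$, and these bounds sum to at most $Ct^2$ because $q-2<-1$.

Also $\int_0^Kf=t^{3+q}\Psi(t/K)$. With $u=t/K$, we conclude that

$$\sum_kw_kg(t/k)\ge K^{3+q}\big(u^{3+q}\Psi(u)+\theta g(u)\big)-Ct^2 .$$

Now (15) proves (16).

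**(ii) A lower bound for the penalty.** Let $M=N=2K$, and index the coordinates by $i=(k,\pm)$. Put

$$x^*_{(k,\pm)}=w_k^{1/q}\ge1,\qquad d_{(k,\pm)}=\pm w_k^{1/q}/k,$$

$$\psi_i(h)=|x_i^*+h|^q-(x_i^*)^q-q(x_i^*)^{q-1}h.$$

For all real $t$ and $e_i$, we have

$$\psi_i(td_i+e_i)\ge\psi_i(td_i)-C\big(t^2/k^2+e_i^2\big).\tag{17}$$

To check this, consider two cases.

*Case 1: $k\le2|t|$.* The difference $\psi_i(td_i+e_i)-\psi_i(td_i)$ is at least $-|e_i|^q-|e_i|\ge-2-2e_i^2$, and $1\le4t^2/k^2$.

*Case 2: $k>2|t|$.* Here $x_i^*+td_i\ge1/2$. The inequality $|1+u|^q\ge1+qu-Cu^2$ holds for all real $u$. So the difference is at least $\psi_i'(td_i)e_i-Ce_i^2$, and $|\psi_i'(td_i)|\le C|t|/k$.

This proves (17). The two terms $\psi_i(td_i)$ with a given $k$ add up to $w_k\big(g(|t|/k)-c_1t^2/k^2\big)$. By (16) and (17), there is a constant $C_1$ such that

$$\sum_i\psi_i(td_i+e_i)\ge-c_1t^2\sum_k\frac{w_k}{k^2}-C_1\big(t^2+\|e\|^2\big).\tag{18}$$

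**(iii) The instance.** Set

$$L=2C_1+2,\qquad\alpha=2c_1\sum_kw_k/k^2+L,\qquad\mu=1/(2L).$$

Let $A$ be the positive definite matrix satisfying

$$\|A(td+e)\|^2=\alpha t^2+L\|e\|^2\qquad(e\perp d).$$

Let $v_i=q(x_i^*)^{q-1}$ and $y=Ax^*+A^{-1}v$, so that $\nabla T(x^*)=0$. By (18), for $e\perp d$,

$$T(x^*+td+e)-T(x^*)=\tfrac12\alpha t^2+\tfrac12L\|e\|^2+\sum_i\psi_i(td_i+e_i)\ge t^2+\|e\|^2 .$$

Hence $x^*$ is the unique global minimizer.

We have $\alpha=O(K^{1+q})$ and

$$\|d\|^2\ge w_K^{2/q}/K^2\ge cK^{6/q}.$$

So $\|A\|^2=L$ for large $K$, that is, $\mu\|A\|^2=1/2$.

Since $v\perp d$ and $|v_i|\le1$, the loss at $x^*$ is at most $K/L$. Thus $T(x^*)\asymp\|x^*\|_q^q\asymp K^{3+q}$. Finally, $w_K^{p/q}\le\|x^*\|_p^p\le\|x^*\|_q^p$ gives $\|x^*\|_p^p\asymp K^{6/q}$. The number $\eta<1$ does not depend on $K$, so (a) follows.

**(iv) The rate.** Write $H=H(x^*)\succ0$. Then

$$d^THd=\alpha-2c_1\sum_kw_k/k^2=L.$$

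All entries of $x^*$ exceed $\eta$, so $G$ is single-valued and smooth near $x^*$. By Property 1(b), its Jacobian at $x^*$ is $(W+\mu H)^{-1}W$. This matrix is self-adjoint for $\langle\cdot,\cdot\rangle_W$, and its eigenvalues lie in $(0,1)$. The largest is $r=1/(1+\sigma)$, where

$$\sigma=\min_{h\neq0}\frac{\mu h^THh}{h^TWh}\le\frac{2\mu L}{\|d\|^2}\le CK^{-6/q}.$$

Split $x-x^*=h_1+h_2$, with $h_1$ in the eigenspace of $r$ and $h_2$ in its $W$-orthogonal complement. Consider the open cone $\|h_2\|_W<\|h_1\|_W$ near $x^*$. In this cone, one step multiplies $\|h_1\|_W$ by $r+o(1)$. The new value of $\|h_2\|_W$ is at most $(r'+o(1))\|h_1\|_W$ for some $r'<r$.

So the cone is locally invariant, and orbits starting in it close to $x^*$ satisfy

$$\|x^n-x^*\|^{1/n}\to r\ge1-CK^{-6/q}.$$

If in addition $T(x^0)<T(x^*)+\Delta$, no candidate can ever be accepted, so guarded IJT coincides with IJT. This proves (b). ∎
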